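# Critical Points of the ℓ1 Discrete Mumford–Shah Denoising Model: A Sharp Threshold Between Linear Time and CLS-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SL-PAM algorithm of Foare, Pustelnik and Condat converges to a critical point of their discrete Mumford–Shah model, but no bound is known on the cost of reaching one. We study this cost in the worst case, for gray-scale images and the $\ell_1$ edge penalization. It changes abruptly when the smoothing parameter $\beta$ crosses an explicit value $\beta_*\approx0.147$. For each fixed $\beta>\beta_*$ and every image with $N$ pixels, a deterministic initialization followed by SL-PAM approaches a strict local minimizer of the denoising energy to accuracy $\delta$ in $O(N\log(1/\delta))$ operations. At this point, and at every global minimizer, the Hessian is bounded below independently of the image and of its size. The Hessian bound and the convergence rate extend to well-conditioned local blurs. In contrast, for each fixed rational $\beta$ in an interval $(\beta_0,\beta_*)$, computing an approximate critical point of the denoising energy, with the accuracy given in binary, is CLS-complete.

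**Keywords** – Mumford–Shah, denoising, nonconvex optimization, SL-PAM, local minimizers, computational complexity.

## 1 Introduction

The Mumford–Shah functional [2] estimates an image together with its contours. Foare, Pustelnik and Condat [1] introduced a family of discrete versions, called D-MS, of the form

$$\tfrac12\|A\mathbf u-\mathbf z\|^2+\beta\|(1-\mathbf e)\odot D\mathbf u\|^2+\lambda\mathcal R(\mathbf e).\tag{1}$$

Here $\mathbf z$ is the observation, $A$ is a linear degradation, $D$ takes differences between adjacent pixels, and $\mathbf e$ marks the contours. The penalization $\mathcal R$ may be nonsmooth, for instance the $\ell_1$ norm. They proved that bounded sequences generated by their Semi-Linearized Proximal Alternating Minimization (SL-PAM) converge to critical points. They also observed fast convergence for $\beta\in[1,50]$.

This guarantee does not say whether the limit is a local minimizer, or how the time needed to approach it grows with the image. For general smooth functions, computing a critical point to high accuracy is believed to be intractable. We ask whether the D-MS model is easier, and find that the answer depends on $\beta$. The denoising energy is convex for $\beta\le1/48$. Its critical points become hard to compute for some larger values of $\beta$, and become easy again when $\beta$ exceeds $\beta_*\approx0.147$.

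**Related works.** Convergence proofs for proximal alternating methods use the Kurdyka–Łojasiewicz inequality [3, 4]. The resulting rates are local, and their constants depend on the instance even when the exponent is known [5]. Durand and Nikolova [6] proved stability of minimizers of nonconvex regularized least squares for almost all data, without bounds that are uniform in the data.

Nikolova [7] showed, for a class of nonconvex potentials, that the differences of a local minimizer avoid an interval. Lemma 1 below is a quantitative result of that type. For the truncated quadratic potential of Blake and Zisserman [8], Fornasier and Ward [9] used such a gap to prove convergence of iterative thresholding to local minimizers. In their setting the problem is convex once the contours are fixed. With the $\ell_1$ penalization it is not, since every contour edge contributes negative curvature.

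Alexeev and Ward [10] proved NP-hardness of global minimization with a general operator $A$. For critical points the relevant class is CLS, which equals PPAD ∩ PLS and captures the complexity of gradient descent [11]. Hardness is known for general smooth functions [11, 13] and for quadratic programs on a box [12]. To our knowledge, neither a worst-case upper bound that is logarithmic in the accuracy nor a hardness result was known for critical points of (1) with the $\ell_1$ penalization.

**Contributions and outline.** We consider gray-scale images and $\mathcal R=\|\cdot\|_1$.

1) For $\beta>\beta_*$, and $A$ the identity or a well-conditioned local blur, we give an initialization from which SL-PAM converges geometrically to a strict local minimizer. The rate is independent of the data, of $\lambda$ and of the image size (Theorem 1). The main observation is that the reduced potential has a negative fourth derivative on contour edges. Every nearly flat direction therefore yields a definite decrease of the energy.

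2) For denoising and fixed rational $\beta$ slightly below $\beta_*$, computing any critical point to high accuracy is CLS-complete (Theorem 2). The threshold is thus sharp unless CLS is solvable in polynomial time.

Section 2 defines the model and the threshold. Section 3 presents the algorithm and Section 4 the hardness result. The lemmas are proved in the Appendix.

## 2 The ℓ1 Discrete Mumford–Shah model

The image lives on a rectangle of $\mathbb Z^2$ with $N$ pixels. We denote by $\mathbb E$ its horizontal and vertical edges, and by $D_i\mathbf u$ the difference of $\mathbf u$ across $i\in\mathbb E$. Thus $|\mathbb E|\le2N$ and $\|D\|^2\le8$. Norms without an index are Euclidean.

**Problem 1.** *Given $\mathbf z$, $A$ and $\beta,\lambda>0$, find a critical point, and if possible a local minimizer, of*
$$\Psi(\mathbf u,\mathbf e)=\tfrac12\|A\mathbf u-\mathbf z\|^2+\beta\|(1-\mathbf e)\odot D\mathbf u\|^2+\lambda\|\mathbf e\|_1,\qquad(\mathbf u,\mathbf e)\in\mathbb R^N\times\mathbb R^{|\mathbb E|}.$$

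Set $F(\mathbf u)=\min_{\mathbf e}\Psi(\mathbf u,\mathbf e)$ and $\theta=\sqrt{\lambda/(2\beta)}$. Dividing $\mathbf u$ and $\mathbf z$ by $\theta$, and $\Psi$ by $\theta^2$, reduces the problem to $\lambda=2\beta$ and $\theta=1$. **We use this normalization everywhere except in the statement of Theorem 1.**

We eliminate $\mathbf e$, as in half-quadratic regularization [14]. The unique optimal value is $e_i(\mathbf u)=\max\{0,1-(D_i\mathbf u)^{-2}\}$, and

$$F(\mathbf u)=\tfrac12\|A\mathbf u-\mathbf z\|^2+\sum_{i\in\mathbb E}\varphi(D_i\mathbf u),\qquad
\varphi(t)=\begin{cases}\beta t^2,&|t|\le1,\\ \beta(2-t^{-2}),&|t|>1.\end{cases}\tag{2}$$

The derivative $\varphi'$ is Lipschitz and $|\varphi'|\le2\beta$. We have $\varphi''=2\beta$ for $|t|<1$ and $\varphi''=-6\beta t^{-4}$ for $|t|>1$. We set $\varphi''(\pm1)=2\beta$ and write

$$H(\mathbf u)=A^\top A+D^\top\operatorname{diag}\big(\varphi''(D_i\mathbf u)\big)D.$$

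An edge is a *contour edge* if $|D_i\mathbf u|>1$. Since $\Psi$ is convex in $\mathbf e$, its critical points are the pairs $(\mathbf u,\mathbf e(\mathbf u))$ with $\nabla F(\mathbf u)=0$. A strict local minimizer of $F$ gives one of $\Psi$.

The threshold is the value of $\beta$ at which one edge of curvature $-6\beta$ exactly cancels the stiffness of the surrounding lattice. For an edge $i$ of the infinite lattice $\mathbb Z^2$, the Fourier transform gives

$$g(\beta):=8\beta\,D_i(I+2\beta D^\top D)^{-1}D_i^\top=2-\frac{1}{2\pi^2}\int_{[0,2\pi]^2}\frac{d\omega_1\,d\omega_2}{1+4\beta(2-\cos\omega_1-\cos\omega_2)}.\tag{3}$$

This function increases strictly from $0$ to $2$. We define $\beta_*$ by $g(\beta_*)=1$.

With $k=8\beta/(1+8\beta)$, the mean value of the integrand is $(1+8\beta)^{-1}\sum_{n\ge0}\binom{2n}{n}^2(k/4)^{2n}$. The series lies between $1+k^2/4$ and $1+k^2/4+9k^4/(64(1-k^2))$. It follows that

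$$1/8<\beta_*<0.15.\tag{4}$$

Summing more terms gives $\beta_*\approx0.147$.

## 3 Algorithms

### 3.1 SL-PAM for Problem 1

With constant parameters $c,d>0$, the algorithm of [1] takes the following form.

---
**Algorithm 1 (SL-PAM)**

Given $\mathbf u^{[0]}$, set $\mathbf e^{[0]}=\mathbf e(\mathbf u^{[0]})$. For $k\in\mathbb N$:

- $\mathbf u^{[k+1]}=(cI+A^\top A)^{-1}\Big(c\,\mathbf u^{[k]}+A^\top\mathbf z-2\beta D^\top\big((1-\mathbf e^{[k]})^2\odot D\mathbf u^{[k]}\big)\Big)$,
- $1-e_i^{[k+1]}=\min\Big\{1,\ \dfrac{\lambda+d\,(1-e_i^{[k]})}{2\beta(D_i\mathbf u^{[k+1]})^2+d}\Big\}$ for all $i\in\mathbb E$.
---

Critical points can be degenerate even when $\beta>\beta_*$. Take two pixels and $A=I$. As a function of their difference $t$, the energy is $(t-t_0)^2/4+\varphi(t)$. If $t_0=\frac43(12\beta)^{1/4}$, it has a critical inflection point at $t=(12\beta)^{1/4}$. For slightly larger $t_0$, it has a local minimizer with arbitrarily small curvature. The initialization below avoids such points.

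### 3.2 Proposed initialization

A matrix $X$ indexed by pixels has *range* $Q$ if $X_{pp'}=0$ whenever $|p-p'|_\infty>Q$.

**Assumption 1.**
*i) $\beta>\beta_*$;*
*ii) $A^\top A$ has range $Q\ge1$, and $aI\preceq A^\top A\preceq I$ for some $a>0$.*

The initialization uses positive constants $s,r,\ell,\mu,\eta$ and a finitely supported profile $\psi$. They are fixed in Lemmas 1, 3 and 4, and depend only on $\beta,a,Q$. We write $\psi_i$ for the profile translated and rotated onto the edge $i$, then restricted to the image.

A *window* $W$ is a nonempty intersection of the image with an $\ell\times\ell$ square. We denote by $H_W$ the corresponding principal submatrix of $H(\mathbf u)$. There are three kinds of *tests*, each proposing two moves $\mathbf u\pm\mathbf h$.

- *Pixel $p$.* The vector $\mathbf h$ equals $\eta$ at $p$ and $0$ elsewhere.
- *Edge $i$.* The vector is $\mathbf h=s\psi_i$.
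- *Window $W$.* If $H_W\succ2\mu I$, no move is proposed. Otherwise $\mathbf h$ is an approximate eigenvector supported in $W$, computed from $H_W$ by any fixed polynomial-time method, such that
$$r/4\le\|\mathbf h\|_\infty\le r/2,\qquad\|H_W\mathbf h-\nu\mathbf h\|\le\mu\|\mathbf h\|_\infty\quad\text{for some }\nu\le2\mu.\tag{5}$$

We call $\mathbf u$ *stable* if no proposed move lowers $F$ by more than $\eta^2$.

---
**Algorithm 2 (Initialization)**

Set $\mathbf u=\mathbf u^{\rm init}$ and put all tests in a queue. While the queue is not empty:

- Remove one test from the queue.
- If one of its moves lowers $F$ by more than $\eta^2$, apply that move. Then add to the queue every test whose outcome depends on a modified pixel.

Return $\mathbf u^{[0]}=\mathbf u$.

---

**Theorem 1.** *Under Assumption 1, there is a constant $C>1$, depending only on $\beta,a,Q$, such that the following holds for every grid, every $\mathbf z$ and every $\lambda>0$.*

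*i) Every global minimizer $\widehat{\mathbf u}$ of $F$ satisfies*
$$\big||D_i\widehat{\mathbf u}|-\theta\big|\ge\theta/C\ \text{ for all }i,\qquad\nabla^2F(\mathbf u)\succeq I/C\ \text{ whenever }\|\mathbf u-\widehat{\mathbf u}\|_\infty\le\theta/C.\tag{6}$$

*ii) Given $A^\top A$, $A^\top\mathbf z$ and any $\mathbf u^{\rm init}$, Algorithm 2 stops after at most $C(N+F(\mathbf u^{\rm init})/\lambda)$ arithmetic operations.*

*iii) From its output, SL-PAM with $c=17\beta$ and $0<d\le\lambda/C$ converges to a strict local minimizer $(\widehat{\mathbf u},\widehat{\mathbf e})$ of $\Psi$. This point satisfies (6) and $F(\widehat{\mathbf u})\le F(\mathbf u^{\rm init})$. For all $k\ge0$, the vector $\mathbf e^{[k]}$ has the same support as $\widehat{\mathbf e}$, and*
$$\theta^{-1}\|\mathbf u^{[k]}-\widehat{\mathbf u}\|_\infty+\|\mathbf e^{[k]}-\widehat{\mathbf e}\|_\infty\le C(1-1/C)^k.\tag{7}$$

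*For $\beta\ge1$, the constant $C$ is bounded by a polynomial in $\beta$, $1/a$ and $Q$.*

For denoising, take $\mathbf u^{\rm init}=\mathbf z$, so that $F(\mathbf u^{\rm init})\le2\lambda N$. The exact contour set of a strict local minimizer is then obtained in $O(N)$ operations. The error in (7) falls below $\delta\in(0,1/2)$ after $O(N\log(1/\delta))$ operations in total.

The proof has three steps, all under Assumption 1.

#### 3.2.1 Differences stay away from ±1

**Lemma 1.** *There are a finitely supported profile $\psi$ and constants $s,c_0>0$ and $r\in(0,1)$, depending only on $\beta$, such that $\big||D_i\mathbf u|-1\big|\le r$ implies*
$$\min_\pm F(\mathbf u\pm s\psi_i)\le F(\mathbf u)+s\|\psi\|_1\|\nabla F(\mathbf u)\|_\infty-c_0.$$

See Appendix 6.1 for the proof. This is the only step that uses $\beta>\beta_*$.

#### 3.2.2 A uniform spectral gap

To obtain bounds independent of $N$, we pass from Euclidean estimates to pointwise ones, using the exponential weights of Combes and Thomas [15].

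**Lemma 2.** *Let $P$ and $H$ be symmetric matrices of range $Q$, indexed by a finite subset of $\mathbb Z^2$, with $mI\preceq H\preceq P\preceq\Lambda I$ and $m>0$. There are a norm $\|\cdot\|_*$ and a constant $C$, bounded by a polynomial in $1/m,\Lambda,Q$, such that for all $\mathbf x$,*
$$C^{-1}\|\mathbf x\|_\infty\le\|\mathbf x\|_*\le C\|\mathbf x\|_\infty,\qquad\|P^{-1}\mathbf x\|_\infty\le C\|\mathbf x\|_\infty,\qquad\|(I-P^{-1}H)\mathbf x\|_*\le(1-1/C)\|\mathbf x\|_*.$$

The next lemma is the core of the argument.

**Lemma 3.** *There are $\ell,\mu,\eta_0>0$, depending only on $\beta,a,Q$, such that for $\eta\le\eta_0$ every stable $\mathbf u$ satisfies*
$$\|\nabla F(\mathbf u)\|_\infty\le(2+4\beta)\eta,\qquad\min_i\big||D_i\mathbf u|-1\big|>r,\qquad H(\mathbf u)\succeq\mu I.$$

These lemmas are proved in Appendices 6.2 and 6.3. The idea of Lemma 3 is that confining a flat direction to a window costs a curvature of order $\ell^{-2}$. The fourth-order term gains an amount of order $\ell^{-1}$, which is larger.

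#### 3.2.3 Geometric convergence

**Lemma 4.** *There are $\eta\in(0,\eta_0]$ and $C$, depending only on $\beta,a,Q$, such that Theorem 1-iii) holds for every stable $\mathbf u^{[0]}$, with $\mathbf u^{[0]}$ in place of $\mathbf u^{\rm init}$. If $\nabla F(\mathbf u^{[0]})=0$, then $\widehat{\mathbf u}=\mathbf u^{[0]}$.*

See Appendix 6.4 for the proof.

*Proof of Theorem 1.* There are $O(N)$ tests. Each depends on boundedly many pixels, and each pixel affects boundedly many tests. Since $F\ge0$, at most $F(\mathbf u^{\rm init})/\eta^2$ moves are applied. This proves ii).

The output of Algorithm 2 is stable, so Lemma 4 gives iii). A global minimizer is stable and critical, so Lemma 4 also gives i).

For $\beta\ge1$, Appendix 6.1 provides absolute values of $\psi,s,r$ and $c_0/\beta$. Every later choice in Appendices 6.2–6.4 is polynomial in $\beta,1/a,Q$. □

### 3.3 Additional comments

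The quadratic-$\ell_1$ penalization $\sum_i\max\{|e_i|,e_i^2/(4\epsilon)\}$ of [1] agrees with the $\ell_1$ norm on $[0,1]^{|\mathbb E|}$ when $\epsilon\ge1/4$. Our results apply to it in that range. Theorem 1 also applies channel by channel to color images with separate contours.

For $A=I$ and fixed rational $\beta>\beta_*$, the method is polynomial in the bit model too. The profile and the constants can be chosen rational. The tolerance in (5) allows all moves to be taken in a fixed rational lattice. In the second stage, one may iterate the contraction $T$ of Appendix 6.4, rounding to a small multiple of the target accuracy at each step.

## 4 Hardness below the threshold

In this section $A=I$ and $\beta$ is a fixed rational number.

**Problem 2.** *Given a rational image $\mathbf z$ and a rational $\delta>0$, both in binary, find $\mathbf u$ with $\|\nabla F(\mathbf u)\|_\infty\le\delta$.*

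Since $\nabla F$ is Lipschitz, any method that approximates a critical point solves Problem 2. By rescaling and rounding, all fixed values of $\lambda$ give equivalent problems.

**Theorem 2.** *There is $\beta_0<\beta_*$ such that Problem 2 is CLS-complete for every fixed rational $\beta\in(\beta_0,\beta_*)$.*

Membership in CLS = PPAD ∩ PLS [11] is standard. Solutions are the approximate fixed points of $\mathbf u\mapsto\mathbf z-D^\top\varphi'(D\mathbf u)$. This map is Lipschitz, is computable in polynomial time, and preserves the box $\mathbf z+[-8\beta,8\beta]^N$, so the problem is in PPAD [17]. Single-pixel descent of $F$ on a sufficiently fine lattice places it in PLS.

For hardness, we use the following theorem of Fearnley, Goldberg, Hollender and Savani [12]. *Given a rational quadratic polynomial $f$ and a tolerance $\delta'>0$ in binary, it is CLS-hard to find $\mathbf x\in[0,1]^n$ such that*
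$$\partial_jf(\mathbf x)\le\delta'\ \text{ if }x_j>0,\qquad\partial_jf(\mathbf x)\ge-\delta'\ \text{ if }x_j<1.\tag{8}$$

### 4.1 A planar complementarity problem

For a symmetric matrix $M$ and a vector $\mathbf b$, we call $\mathbf y\ge0$ an *$\iota$-solution* of $(M,\mathbf b)$ if $(M\mathbf y+\mathbf b)_v\ge-\iota$ for all $v$, and $(M\mathbf y+\mathbf b)_v\le\iota$ whenever $y_v>0$.

An image will let us tune the diagonal of $M$ freely, but will give little control over its other entries. The next lemma shows that this is enough.

**Lemma 5.** *Fix a finite set $\mathcal J$ of nonzero real algebraic numbers. From an instance of (8), one can compute in polynomial time a number $K$ and a simple planar graph $\mathcal G$ of maximum degree at most $4$, with the following properties.*

*Some vertices of degree two are designated as relays, and each relay carries a sign. Every edge has exactly one relay as an endpoint.*

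*Assign values $M_{vw}\in\mathcal J$ to the edges so that the product of the two values at each relay has its sign. Set the other off-diagonal entries to zero. Then one can compute diagonal entries $M_{vv}$ and a vector $\mathbf b$ in polynomial time such that:*

*i) $\|M\|,\|\mathbf b\|\le K$, and $\mathbf y^\top M\mathbf y\ge\|\mathbf y\|^2/K$ for all $\mathbf y\ge0$;*

*ii) every $(1/K)$-solution of $(M,\mathbf b)$ yields a solution of (8) in polynomial time.*

See Appendix 6.5 for the proof.

### 4.2 Images with few possible contours

Let $\Gamma$ be a finite induced subgraph of $\mathbb Z^2$. Some of its edges are *marked*, and each is oriented so that $D_i\mathbf u$ is the value at its head minus the value at its tail. We require that every endpoint of a marked edge have degree four in $\Gamma$. We also require that endpoints of distinct marked edges be at lattice distance at least three.

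**Lemma 6.** *Let $\beta\le0.15$ and let $\mathbf u+D^\top\varphi'(D\mathbf u)=\mathbf z'$ on $\Gamma$. Suppose that $\mathbf z'$ is within $0.001$ of $8\beta$ at heads, of $-8\beta$ at tails, and of $0$ elsewhere. Then $|D_i\mathbf u|<1$ on unmarked edges, and $-1<D_i\mathbf u\le5$ on marked edges.*

See Appendix 6.6 for the proof.

For $t>-1$, write $\varphi'(t)=2\beta t-8\beta x$. The *opening* $x$ is $0$ for $t\le1$, and $(t-t^{-3})/4$ for $t\ge1$. Let $\tau:[0,\infty)\to[1,\infty)$ be the inverse of the latter function. It is smooth, with $\tau(0)=\tau'(0)=1$ and $\tau''>0$. We have

$$x\ge0,\qquad\tau(x)-t\ge0,\qquad x\,(\tau(x)-t)=0.\tag{9}$$

Openings will represent the nonnegative variables. They interact through the matrix

$$G_{ij}=8\beta\,D_i(I+2\beta D^\top D)^{-1}D_j^\top,\qquad i,j\text{ marked},\tag{10}$$

where $D$ is the difference operator of the graph under consideration.

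### 4.3 Gadgets and wires

Set $\kappa=1-g(\beta)>0$. It tends to $0$ as $\beta\uparrow\beta_*$.

A *gadget* is the box $\{1-R,\dots,R\}\times\{-R,\dots,R\}$ with two marked edges. The *main edge*, numbered $1$, goes from $(0,0)$ to $(1,0)$. The *control edge*, numbered $2$, goes from $(0,n)$ to $(1,n)$. The four corners are the *ports*.

Attach a semi-infinite path to each port. On the resulting graph, let $(\gamma_{jk})_{j,k\in\{1,2\}}$ be the matrix (10). Set $\kappa_j=1-\gamma_{jj}$ and $\phi_j=(I+2\beta D^\top D)^{-1}D_j^\top$.

**Lemma 7.** *If $\kappa$ is small enough, there are integers $R>n\ge3$ such that*
$$0<\kappa_1,\kappa_2<2\kappa,\qquad0<\gamma_{12}<19\kappa,\qquad0<\gamma_{12}^2/\kappa_1-\kappa_2<400\kappa.\tag{11}$$
*Both $\phi_1$ and $\phi_2$ are positive at the two right ports and negative at the two left ports.*

We build $\Gamma$ from one gadget for each vertex of $\mathcal G$. Each edge of $\mathcal G$ becomes a *wire*, that is, a path of length $L$ or $L+1$ joining two ports. Each unused port receives a dangling path of length $L$.

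For every $L$ above a polynomial in the size of $\mathcal G$, this graph can be realized as an induced subgraph of a grid of size polynomial in $L$. Start from an orthogonal grid drawing of $\mathcal G$ [18] and magnify it by a large constant times $\sqrt L$. Insert the boxes and route the wires to their ports. Then lengthen each path by zigzags in an adjacent empty square. At a relay, we may freely use two ports on the same side or on opposite sides.

Let $q\in(0,1)$ solve $2\beta(q+q^{-1}-2)=1$, and set $\varepsilon=q^L$.

**Lemma 8.** *Each entry of the matrix $G$ of $\Gamma$ is given as follows, up to an error of at most $C\varepsilon^2$, where $C$ depends only on the gadget and on $\beta$.*

*i) The block of a single gadget is $(\gamma_{jk})$.*

*ii) If a wire of length $L'$ joins the port $p$ of $v$ to the port $p'$ of $w$, then $G_{(v,j),(w,k)}=16\beta^2(q^{-1}-q)\,q^{L'}\phi_j(p)\phi_k(p')$.*

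*iii) All other entries are zero.*

Lemmas 7 and 8 are proved in Appendices 6.7 and 6.8.

### 4.4 Proof of Theorem 2

**The matrix.** Set $\omega=\kappa_1/\gamma_{12}$ and $\phi=\phi_1+\omega\phi_2$. For a wire as in Lemma 8, define
$$M_{vw}=-16\beta^2(q^{-1}-q)\,q^{L'-L}\phi(p)\phi(p').\tag{12}$$
These values lie in a fixed finite set of nonzero algebraic numbers. By Lemma 7, we can choose the ports at each relay to obtain its prescribed sign. Lemma 5 then supplies the diagonal of $M$ and the vector $\mathbf b$.

In the rest of the proof, $O(\cdot)$ hides factors that are independent of $L$ and whose logarithms are polynomial in the size of (8). A polynomially large $L$ therefore makes $\varepsilon$ small enough for every step below.

**The image.** Define reference openings $\bar{\mathbf x}$ by $\bar x_{v,1}=0$ and
$$\tau'(\bar x_{v,2})=\gamma_{22}+\frac{\gamma_{12}^2}{\kappa_1-\varepsilon M_{vv}}.\tag{13}$$
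By (11), $\bar x_{v,2}$ is well defined and is at most an absolute constant times $\kappa$. It is also bounded below by a positive constant independent of $L$.

Define $\mathbf s$ on the marked edges by
$$G(\mathbf s+\bar{\mathbf x})=\tau(\bar{\mathbf x})-\varepsilon^3\mathbf b,$$
where $b_v$ is placed on the main edge of $v$ and $0$ on its control edge. By Lemmas 7 and 8, $\|\mathbf s-1\|_\infty\le C'\kappa+O(\varepsilon)$ for an absolute constant $C'$. We choose $\beta_0>1/8$ so that, for $\beta\in(\beta_0,\beta_*)$, these estimates apply and $C'\kappa<10^{-4}$.

Set $\mathbf z=8\beta D^\top\mathbf s$ on $\Gamma$, and $\mathbf z=\varepsilon^{-2}$ on all other pixels. Round $\mathbf z$ to accuracy $\varepsilon^4$ and take a rational $\delta\in[\varepsilon^4/2,\varepsilon^4]$. This instance is computable in polynomial time.

**Equations at a solution.** Let $\mathbf u$ be any solution of Problem 2. Then $\|\mathbf u-\mathbf z\|_\infty\le8\beta+\delta$. Hence $\varphi'(D_i\mathbf u)=O(\varepsilon^6)$ on every edge leaving $\Gamma$, and on $\Gamma$ we have
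$$\mathbf u+D^\top\varphi'(D\mathbf u)=8\beta D^\top\mathbf s+O(\varepsilon^4).$$

Lemma 6 applies. Let $\mathbf t$ and $\mathbf x$ be the differences and the openings on the marked edges. Then $\mathbf t=G(\mathbf s+\mathbf x)+O(\varepsilon^4)$ and $0\le\mathbf x\le5/4$. With $\boldsymbol\xi=\mathbf x-\bar{\mathbf x}$ and $\boldsymbol\sigma=\tau(\mathbf x)-\mathbf t\ge0$, this reads
$$\boldsymbol\sigma=\tau(\bar{\mathbf x}+\boldsymbol\xi)-\tau(\bar{\mathbf x})-G\boldsymbol\xi+\varepsilon^3\mathbf b+O(\varepsilon^4).\tag{14}$$

Let $E_i=\tau(\bar x_i+\xi_i)-\tau(\bar x_i)-\tau'(\bar x_i)\xi_i$ be the Taylor remainder. There is an absolute constant $c_1>0$ such that $c_1\xi_i^2\le E_i\le\xi_i^2/c_1$. Write $y_v=\xi_{v,1}\ge0$ and $Y=\max\{\varepsilon^2,\|\mathbf y\|_\infty\}$.

**Eliminating the control edges.** On the control edge of $v$, equation (14) gives
$$\sigma_{v,2}=\big[\tau(\bar x_{v,2}+\xi_{v,2})-\tau(\bar x_{v,2})-\gamma_{22}\xi_{v,2}\big]-\gamma_{12}y_v+O(\varepsilon\|\boldsymbol\xi\|_\infty+\varepsilon^4).$$
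As a function of $\xi_{v,2}$, the bracket vanishes at $0$ and has derivative at least $\kappa_2$. If $x_{v,2}=0$, then $\sigma_{v,2}\le-\kappa_2\bar x_{v,2}+O(\varepsilon)<0$, which is impossible. By (9), we therefore have $\sigma_{v,2}=0$, and hence $\|\boldsymbol\xi\|_\infty=O(Y)$.

Set $\omega_v=(\kappa_1-\varepsilon M_{vv})/\gamma_{12}$, so that $\omega_v=\omega+O(\varepsilon)>0$. By (13), the bracket equals $\gamma_{12}\xi_{v,2}/\omega_v+E_{v,2}$. It follows that
$$\xi_{v,2}=\omega y_v+O(\varepsilon Y+Y^2).$$

Add $\omega_v$ times the control row of (14) to the main row. The leading terms in $\xi_{v,2}$ cancel, and the coefficient of $y_v$ becomes $\kappa_1-\omega_v\gamma_{12}=\varepsilon M_{vv}$. By Lemma 8 and (12),
$$\sigma_{v,1}=\varepsilon(M\mathbf y)_v+\varepsilon^3b_v+E_{v,1}+\omega_vE_{v,2}+O(\varepsilon^2Y+\varepsilon Y^2).\tag{15}$$

**Every solution is small.** Suppose that $Y>\varepsilon^2$, so that $Y=\|\mathbf y\|_\infty$. Multiply (15) by $y_v$ and sum over $v$. The left side vanishes by (9). Lemma 5-i), together with $E_{v,1}\ge c_1y_v^2$ and $E_{v,2}\ge0$, gives
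$$\varepsilon Y^2/K+c_1Y^3\le O(\varepsilon^3Y+\varepsilon^2Y^2+\varepsilon Y^3).$$
The last two terms on the right can be absorbed on the left. Thus $Y=O(\varepsilon^2)$ in all cases.

Dividing (15) by $\varepsilon^3$ now yields
$$\varepsilon^{-3}\sigma_{v,1}=\big(M(\varepsilon^{-2}\mathbf y)+\mathbf b\big)_v+O(\varepsilon).$$
By (9), $\varepsilon^{-2}\mathbf y$ is an $O(\varepsilon)$-solution of $(M,\mathbf b)$. So is any nonnegative rational approximation within $\varepsilon$ that preserves its zeros. Lemma 5-ii) then provides a solution of (8). □

## 5 Conclusion

For gray-scale denoising with the $\ell_1$ D-MS model and fixed $\beta>\beta_*$, a well-conditioned local minimizer can be computed in linear time for every image. This covers the whole range of $\beta$ explored in [1]. Just below $\beta_*$, finding any critical point to high accuracy is as hard as the general gradient descent problem.

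Theorem 1 does not assert global optimality, and its constants are not tuned for practical use. The hard images have an exponentially large dynamic range and require exponentially small tolerances. We have not determined the complexity for $\beta\in(1/48,\beta_0]$ or at $\beta_*$. The cases of singular blurs and of contours shared between color channels also remain open for $\beta>\beta_*$.

## 6 Appendix

### 6.1 Proof of Lemma 1

On $\mathbb Z^2$, the minimum of $\|\psi\|^2+2\beta\|D\psi\|^2$ subject to $D_i\psi=1$ is $8\beta/g(\beta)<8\beta$. By density, there are a finitely supported $\psi$ and $\sigma\in(0,1]$ such that
$$D_i\psi=1,\qquad\|\psi\|^2+2\beta\|D\psi\|^2\le(8-\sigma)\beta.$$
Restriction to the image preserves these relations. For $\beta\ge1$ we can take $\psi=D_i^\top/2$ and $\sigma=1$, since the quadratic form then equals $1/2+5\beta$.

Set $s=\sigma/100$ and $r=s^2$. By symmetry, assume that $t=D_i\mathbf u$ satisfies $|t-1|\le r$. We have $\varphi''\le2\beta$ everywhere, and $\varphi''(t+x)\le-6\beta+24\beta(r+s)$ for $r<x\le s$. Hence
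$$\varphi(t+s)-\varphi(t)-s\varphi'(t)\le\tfrac{s^2}2\big(-6\beta+24\beta(r+s)\big)+8\beta rs.$$
Using $\varphi''\le2\beta$ on the other edges, and $A^\top A\preceq I$, we obtain
$$F(\mathbf u+s\psi_i)-F(\mathbf u)-s\langle\nabla F(\mathbf u),\psi_i\rangle\le\tfrac{\beta s^2}{2}\big(-\sigma+24(r+s)+16r/s\big)\le-\tfrac{\beta\sigma s^2}{4}.$$
The lemma follows with $c_0=\beta\sigma s^2/4$. □

### 6.2 Proof of Lemma 2

For a pixel $p$ and $\alpha>0$, let $\Omega_p$ be the diagonal matrix with entries $\exp(-\alpha|p'-p|_\infty)$. For $X\in\{P,H\}$, the absolute row and column sums of $X$ are at most $(2Q+1)\Lambda$. The Schur test gives
$$\|\Omega_pX\Omega_p^{-1}-X\|\le(\exp(\alpha Q)-1)(2Q+1)\Lambda.$$

For the norm $\|\mathbf x\|_P=(\mathbf x^\top P\mathbf x)^{1/2}$, the operator $I-P^{-1}H$ has norm at most $1-m/\Lambda$. We can therefore choose $\alpha$, inverse polynomial in $1/m,\Lambda,Q$, such that for all $p$,
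$$\|\Omega_pP^{-1}\Omega_p^{-1}\|\le2/m,\qquad\|\Omega_p(I-P^{-1}H)\Omega_p^{-1}\|_P\le1-m/(2\Lambda).$$
Set $\|\mathbf x\|_*=\max_p\|\Omega_p\mathbf x\|_P$. All three claims follow from
$$\|\mathbf x\|_\infty\le\max_p\|\Omega_p\mathbf x\|\le\Big(\sum_{p\in\mathbb Z^2}\exp(-2\alpha|p|_\infty)\Big)^{1/2}\|\mathbf x\|_\infty.\qquad\square$$

### 6.3 Proof of Lemma 3

Along one coordinate, the curvature of $F$ is at most $1+8\beta$. Stability under pixel moves therefore gives the gradient bound. For small $\eta$, Lemma 1 then shows that $t_i=D_i\mathbf u$ satisfies $\big||t_i|-1\big|>r$ for all $i$. It remains to bound $H=H(\mathbf u)$. This matrix has range $Q$, and $-48\beta I\preceq H\preceq(1+16\beta)I$.

*Reduction to windows.* We use the IMS localization formula [16]. Let $\chi$ be the normalized first Dirichlet eigenvector of an $\ell\times\ell$ square, extended by zero. A unit translation changes $\chi$ by at most $\pi/\ell$ in norm. Let $X_o$ be multiplication by $\chi(\cdot-o)$. Then $\sum_{o\in\mathbb Z^2}X_o^2=I$ and
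$$\Big(\sum_oX_oHX_o\Big)_{pp'}=H_{pp'}\Big(1-\tfrac12\|\chi-\chi(\cdot+p-p')\|^2\Big).$$
By the Schur test, this matrix differs from $H$ by at most
$$\mu:=2\pi^2Q^2(2Q+1)(1+48\beta)\,\ell^{-2}$$
in norm. It thus suffices to prove that $H_W\succ2\mu I$ for every window.

*The fourth-order gain.* Suppose that this fails for some $W$, and let $\mathbf h$ be the proposed vector (5). Then $\mathbf h^\top H\mathbf h\le3\mu\|\mathbf h\|^2$.

Put $s_i=D_i\mathbf h$. Since $|s_i|\le r$, the numbers $t_i\pm s_i$ lie on the same branch of $\varphi$ as $t_i$. On a contour edge, expansion in a power series gives
$$(t_i+s_i)^{-2}+(t_i-s_i)^{-2}\ge2t_i^{-2}+6s_i^2t_i^{-4}+10s_i^4t_i^{-6}.$$
Set $w_i=s_i^2t_i^{-4}$ on contour edges and $w_i=0$ elsewhere. Since $s_i^4t_i^{-6}\ge w_i^2$ on contour edges,
$$F(\mathbf u+\mathbf h)+F(\mathbf u-\mathbf h)-2F(\mathbf u)\le3\mu\|\mathbf h\|^2-10\beta\|\mathbf w\|^2.\tag{16}$$

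*Two lower bounds on $\mathbf w$.* Let $H^+\succeq aI$ be the matrix $H$ with the terms of the contour edges removed. Take $\ell$ so large that $3\mu\le a/2$. From $\mathbf h^\top H\mathbf h=\mathbf h^\top H^+\mathbf h-6\beta\|\mathbf w\|_1$, we get
$$\|\mathbf w\|_1\ge\frac{a}{12\beta}\|\mathbf h\|^2.\tag{17}$$

By (5), $\nu\ge-48\beta-\mu$. The matrix $P=H_W^+-\nu I$ therefore lies between $(a/2)I$ and $(2+64\beta)I$. Lemma 2 bounds $P^{-1}$ in the maximum norm by a constant $C_1$ that is independent of $\ell$.

Each pixel meets at most four edges, and $|s_i|t_i^{-4}\le\sqrt{w_i}$ on contour edges. Hence (5) gives
$$\|\mathbf h\|_\infty\le C_1\|P\mathbf h\|_\infty\le C_1\big(24\beta\|\mathbf w\|_\infty^{1/2}+\mu\|\mathbf h\|_\infty\big).$$
If $\ell$ is so large that $C_1\mu\le1/2$, then
$$\|\mathbf w\|_\infty\ge\big(r/(192\beta C_1)\big)^2.\tag{18}$$

*Conclusion.* The vector $\mathbf w$ has at most $4\ell^2$ nonzero entries, so $\|\mathbf w\|^2\ge\|\mathbf w\|_\infty\|\mathbf w\|_1/(2\ell)$. By (17) and (18), the right side of (16) is at most $(3\mu-c_2/\ell)\|\mathbf h\|^2$, where $c_2>0$ is independent of $\ell$.

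Since $\mu$ is proportional to $\ell^{-2}$, we can fix $\ell$ so that also $3\mu\le c_2/(2\ell)$. One of the two moves then lowers $F$ by at least $c_2r^2/(64\ell)$. This contradicts stability once $\eta_0^2<c_2r^2/(64\ell)$. □

### 6.4 Proof of Lemma 4

All constants below depend only on $\beta,a,Q$. Let $P=cI+A^\top A$. By Lemma 3, $\mu I\preceq H(\mathbf u^{[0]})\preceq P$. Let $\|\cdot\|_*$ be the norm that Lemma 2 associates with these matrices, and set $T(\mathbf u)=\mathbf u-P^{-1}\nabla F(\mathbf u)$.

*Existence of the minimizer.* On each branch, $|\varphi'''|\le24\beta$. As long as no difference crosses $\pm1$, the matrix $H(\mathbf u)-H(\mathbf u^{[0]})$ has norm at most $384\beta\|\mathbf u-\mathbf u^{[0]}\|_\infty$. This holds for both the Euclidean and the maximum operator norm.

Consequently there are $\rho,\alpha\in(0,1/2]$ such that, on the ball $\mathbb B=\{\mathbf u:\|\mathbf u-\mathbf u^{[0]}\|_*\le\rho\}$:

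- $\big||D_i\mathbf u|-1\big|\ge r/2$ for all $i$, so the contour set is constant;
- $H(\mathbf u)\succeq(\mu/2)I$;
- $T$ is $(1-\alpha)$-Lipschitz for $\|\cdot\|_*$.

The numbers $\rho$ and $\alpha$ do not depend on $\eta$. By the gradient bound of Lemma 3, we can fix $\eta$ so that $\|T(\mathbf u^{[0]})-\mathbf u^{[0]}\|_*\le\alpha\rho/2$. Then $T$ has a unique fixed point $\widehat{\mathbf u}$ in $\mathbb B$, and $\|\widehat{\mathbf u}-\mathbf u^{[0]}\|_*\le\rho/2$. This point is the strict minimizer of $F$ on $\mathbb B$ and satisfies (6). It equals $\mathbf u^{[0]}$ if $\nabla F(\mathbf u^{[0]})=0$.

*Convergence of SL-PAM.* Write $t_i^{[k]}=D_i\mathbf u^{[k]}$. On contour edges, set $\zeta_i^{[k]}=(1-e_i^{[k]})(t_i^{[k]})^2-1$. Let
$$U_k=\|\mathbf u^{[k]}-\widehat{\mathbf u}\|_*,\qquad Z_k=\|\boldsymbol\zeta^{[k]}\|_\infty,$$
so that $U_0\le\rho/2$ and $Z_0=0$.

Suppose that $\mathbf u^{[k]}\in\mathbb B$, that $Z_k\le1$, and that $\mathbf e^{[k]}$ vanishes off the contour set. Then $2\beta(1-e_i^{[k]})^2t_i^{[k]}$ differs from $\varphi'(t_i^{[k]})$ by at most $6\beta Z_k$. Comparing the first update with $T(\mathbf u^{[k]})$ gives
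$$U_{k+1}\le(1-\alpha)U_k+C_2Z_k,\qquad C_2\ge1.\tag{19}$$

Suppose also that $\mathbf u^{[k+1]}\in\mathbb B$. The second update then keeps $e_i=0$ off the contour set, and $e_i\in(0,1)$ on it. With $d'=d/\lambda$, it gives on contour edges
$$\zeta_i^{[k+1]}=\frac{d'\,(t_i^{[k+1]})^2}{(t_i^{[k+1]})^2+d'}\Big(1-e_i^{[k]}-(t_i^{[k+1]})^{-2}\Big).$$
The last factor is at most $Z_k+2|t_i^{[k+1]}-t_i^{[k]}|$ in absolute value. Together with (19), this yields
$$Z_{k+1}\le C_3d'(U_k+Z_k).\tag{20}$$

Set $V_k=U_k+2C_2Z_k$. If $V_k\le\rho/2$, then $Z_k\le1$, and (19) gives $\mathbf u^{[k+1]}\in\mathbb B$. For $d'\le\alpha/(4C_2C_3)$, inequalities (19) and (20) give $V_{k+1}\le(1-\alpha/2)V_k$. By induction, all these hypotheses hold for every $k$.

Finally, $|e_i^{[k]}-e_i(\widehat{\mathbf u})|\le Z_k+2|t_i^{[k]}-D_i\widehat{\mathbf u}|$. This proves (7). □

### 6.5 Proof of Lemma 5

We choose numbers $K_1\ll K_2\ll K_3\ll K$ in this order, each of polynomial bit length. We speak of $\iota$-solutions of a quadratic function $\frac12\mathbf y^\top M\mathbf y+\mathbf b^\top\mathbf y$ in the sense of Section 4.1.

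*Step 1: removing the upper bounds.* For $\mathbf y=(\mathbf x,\mathbf x')\ge0$, set $m_j=x_j+x_j'-1$ and
$$f(\mathbf x)+\tfrac{K_1}2\|\mathbf m\|^2=\tfrac12\mathbf y^\top S\mathbf y+\mathbf b_1^\top\mathbf y+\text{const}.$$
For large $K_1$, we have $\mathbf y^\top S\mathbf y\ge\|\mathbf y\|^2$ whenever $\mathbf y\ge0$.

Consider an $\iota$-solution with $\iota\le1$. We always have $K_1m_j\ge-\iota$.

- If $x_j>0$, then $\partial_jf+K_1m_j\le\iota$. Hence $\partial_jf\le2\iota$ and $K_1(x_j-1)\le1+|\partial_jf(\mathbf x)|$.
- If $x_j<1$, then $x_j'>0$ or $m_j<0$. In both cases $K_1m_j\le\iota$, so $\partial_jf\ge-2\iota$.

Since $\nabla f$ is affine, the coordinates of $\mathbf x$ exceed $1$ by at most $C/K_1$, with $C$ independent of $K_1$. For large $K_1$ and $\iota\le\delta'/4$, truncating $\mathbf x$ at $1$ solves (8).

*Step 2: planarity.* Draw the complete graph on the coordinates of $\mathbf y$ with polynomially many simple crossings. For $j<k$, we carry a copy of $y_j$ along the arc from $j$ to $k$. In the term $2S_{jk}y_jy_k$, we replace $y_j$ by its last copy on that arc.

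At a crossing with incoming variables $a_1,a_2$, introduce a central variable $o$ and outgoing variables $a_1',a_2'$, subject to
$$o=a_1+a_2,\qquad a_1'=o-a_2,\qquad a_2'=o-a_1.$$
This is the linear form of the classical planar crossover [19]. The three constraints form a fan of triangles around $o$, with outer vertices in the order $a_2',a_1,a_2,a_1'$.

Next, replace each variable by a path of equal copies, one for each constraint or product in which it occurs, following the cyclic order of the drawing. For a coordinate of $\mathbf y$, the first copy is the coordinate itself. The graph joining variables that share a constraint or a product is now simple and planar, with degree at most $4$.

Let $\mathbf w$ collect the auxiliary variables, and let $\boldsymbol\rho$ be the vector of residuals of the constraints. There are as many constraints as auxiliary variables, and they determine $\mathbf w$ from $\mathbf y$. Thus $(\mathbf y,\mathbf w)\mapsto(\mathbf y,\boldsymbol\rho)$ is an invertible integer linear map. By Cramer's rule, the entries of its inverse have polynomial bit length.

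Add $K_2\|\boldsymbol\rho\|^2$ to the quadratic form. In the coordinates $(\mathbf y,\boldsymbol\rho)$ it becomes
$$\mathbf y^\top S\mathbf y+2\boldsymbol\rho^\top S'\mathbf y+\boldsymbol\rho^\top(S''+K_2I)\boldsymbol\rho,\tag{21}$$
where $S'$ and $S''$ do not depend on $K_2$.

*Step 3: relays.* We use mediator variables, as in the gadgets of [20]. Return to the coordinates $(\mathbf y,\mathbf w)$. For every nonzero cross term $2Ja_1a_2$, subdivide the corresponding edge by a relay $o$ with the sign of $-J$. This defines $\mathcal G$.

Given the values $J_1,J_2\in\mathcal J$ on the two new edges, set $\Delta=-J_1J_2/J>0$ and add
$$\Delta\big(o+(J_1a_1+J_2a_2)/\Delta\big)^2\tag{22}$$
to the form. This cancels $2Ja_1a_2$ and creates the cross terms $2J_1oa_1$ and $2J_2oa_2$.

Let $M$ be the resulting matrix, and include the relays in $\mathbf w$. The matrix $M$ has the required off-diagonal entries. By (21) and (22), for large $K_2$ its form is at least $m_0\|(\mathbf y,\mathbf w)\|^2$ for all $\mathbf y\ge0$ and all real $\mathbf w$. Here $m_0>0$ has polynomial bit length and is uniform over the choices in $\mathcal J$.

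*Step 4: signs of the auxiliary variables.* Keep the linear term $\mathbf b_1^\top\mathbf y$ and impose $\mathbf w\ge-K_3$. Translating $\mathbf w$ by $K_3$ gives a problem $(M,\mathbf b)$ on the nonnegative orthant, and i) holds for large $K$.

Consider a $(1/K)$-solution, written in the untranslated variables. The inner product of the gradient with $(\mathbf y,\mathbf w)$ is at most $\|(\mathbf y,\mathbf w)\|_1/K$. The lower bound of Step 3 then bounds $\|(\mathbf y,\mathbf w)\|$ independently of $K_3$. For large $K_3$, no constraint on $\mathbf w$ is active, so all derivatives in $\mathbf w$ are at most $1/K$ in absolute value.

Take as coordinates $\mathbf y$, $\boldsymbol\rho$ and the linear forms squared in (22). The derivative of (21) in $\boldsymbol\rho$ gives $\|\boldsymbol\rho\|\le C\|\mathbf y\|/K_2+C'/K$, where $C$ is independent of $K_2$ and $C'$ is independent of $K$. The derivative in $\mathbf y$ then shows that $\mathbf y$ is an $\iota$-solution of $(S,\mathbf b_1)$, with $\iota$ bounded by an expression of the same form.

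Taking the inner product with $\mathbf y$, and using $\mathbf y^\top S\mathbf y\ge\|\mathbf y\|^2$, gives $\|\mathbf y\|\le2\|\mathbf b_1\|+2$. Hence $\iota\le\min\{1,\delta'/4\}$ for large $K_2$ and $K$. Step 1 proves ii). □

### 6.6 Proof of Lemma 6

The equation reads $u_p=z'_p+\sum_{p'\sim p}\varphi'(u_{p'}-u_p)$. Call a pixel *ordinary* if it is not an endpoint of a marked edge. An ordinary pixel has at most one neighbor that is not ordinary.

At an ordinary pixel of largest value, the ordinary neighbors contribute nonpositive terms. Its value is therefore at most $0.001+2\beta\le0.301$. The same argument applies to the smallest value, so $|u_p|\le0.301$ at all ordinary pixels. This settles the edges between ordinary pixels.

Let $p$ be a head. Since $|\varphi'|\le2\beta$, we have $-0.001\le u_p\le16\beta+0.001$. The opposite bounds hold at tails. This proves the claim for marked edges.

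By symmetry between heads and tails, it remains to exclude $u_p-u_{p'}\ge1$ for an ordinary neighbor $p'$ of $p$. Suppose that this occurs. Then $u_p\ge0.699$, so $u_p$ exceeds its four neighbors, and $u_p\le8\beta+0.001\le1.201$.

Each of the three ordinary neighbors $p''$ of $p$ receives a nonnegative contribution from $p$. Hence
$$u_{p''}\ge-0.001-0.9\,(0.301+u_{p''}),\qquad\text{so}\qquad u_{p''}\ge-0.144.$$
It follows that $u_p\ge0.856$, and that the three differences $u_p-u_{p''}$ lie in $[0.555,1.345]$. On this interval $\varphi'\ge0.82\beta$. The equation at $p$ then gives $u_p\le8\beta+0.001-2.46\beta\le0.832$, a contradiction. □

### 6.7 Proof of Lemma 7

First work on $\mathbb Z^2$. The function $\phi_1$ is odd under the reflection that exchanges the columns $0$ and $1$. On the right half-plane, it solves a strictly diagonally dominant system with a nonnegative source. The nonzero off-diagonal entries of this system equal $-2\beta$, and the diagonal entries are at most $1+10\beta$.

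By the maximum principle, $\phi_1$ is positive on the right half-plane. Its values at adjacent pixels there have ratio at least $2\beta/(1+10\beta)$. By (4), this ratio is at least $1/9$ when $\kappa$ is small.

Let $g_n=16\beta\phi_1(1,n)$. This is the entry (10) between the main edge and its translate at height $n$. We have $g_0=1-\kappa$, $g_{n+1}\ge g_n/9$, and $g_n\to0$. Take the last $n$ with $g_n>2\kappa$. Then $g_n\le18\kappa$. Since $g_n\ge9^{-n}(1-\kappa)$, we have $n\ge3$ for small $\kappa$.

The resolvent in (10) has a uniformly convergent Neumann series whose terms are local. Thus, as $R\to\infty$, we have $\kappa_1,\kappa_2\to\kappa$ and $\gamma_{12}\to g_n$. This proves (11) for large $R$.

The gadget with its four paths has the same reflection symmetry. The maximum principle on its right half gives the signs of $\phi_1$ and $\phi_2$. □

### 6.8 Proof of Lemma 8

Let $P=I+2\beta D^\top D$ on $\Gamma$, so that $\|P^{-1}\|\le1$. On the semi-infinite path attached to a port $p$, the value of $\phi_j$ at distance $m$ is $\phi_j(p)q^m$.

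For a marked edge $i=(v,j)$, let $\widetilde\phi_i$ equal $\phi_j$ on the gadget $v$ and on the interior pixels of its four paths, and $0$ elsewhere. Then $P\widetilde\phi_i=D_i^\top+\boldsymbol\rho_i$. On a path of length $L'$ starting at $p$, the residual $\boldsymbol\rho_i$ equals $2\beta\phi_j(p)q^{L'}$ at position $L'-1$ and $-2\beta\phi_j(p)q^{L'-1}$ at position $L'$. It vanishes everywhere else. Therefore, for marked edges $i$ and $i'$,
$$D_{i'}P^{-1}D_i^\top=D_{i'}\widetilde\phi_i-\langle\widetilde\phi_{i'},\boldsymbol\rho_i\rangle+\langle\boldsymbol\rho_{i'},P^{-1}\boldsymbol\rho_i\rangle.$$

The last term is at most $C\varepsilon^2$ in absolute value. If $i'=(v,k)$, the first term is $\gamma_{jk}/(8\beta)$, and the second is at most $C\varepsilon^2$ in absolute value.

If $i'=(w,k)$ with $w\ne v$, the first term vanishes. The second also vanishes unless a wire joins $v$ and $w$, in which case
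$$-\langle\widetilde\phi_{i'},\boldsymbol\rho_i\rangle=2\beta\,(q^{L'-1}-q^{L'+1})\,\phi_j(p)\phi_k(p').$$
Multiplying by $8\beta$ proves the lemma. □
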